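\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\newtheorem{que}[thm]{Question}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Discrete unitary invariance with forbidden edges: Ramanujan bounds and large girth for prescribed degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In arXiv:1607.06679 and arXiv:1708.06640, Marcus and Geneson evaluated sums of determinants over signed permutation matrices. Related sums produce Ramanujan multigraphs, but do not exclude multiple edges or short cycles. We bound the cost of excluding them. As a result, every positive degree sequence with sum $2m$, average $d\ge 2+\eps$ and maximum $\Delta$ belongs to a simple graph of girth at least $g$ whose random walk has second largest eigenvalue at most $2\sqrt{d-1}/d$, provided that $g\ge3$ and $(\Delta-1)^{g-1}\le c_\eps m^{1/3}/\log m$. Under the same conditions we obtain the corresponding two-sided bound for bipartite graphs with prescribed degrees on both sides. For bounded degrees, both bounds hold up to $o(1)$ with girth $(1-o(1))\log_{\Delta-1}m$. The graphs can be found in deterministic polynomial time.
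\end{abstract}

Marcus \cite{marc} showed that averaging certain determinants over signed permutation matrices has the same effect as averaging over the unitary group. Geneson \cite{gen} extended the formulas to cyclic products of any length, and recorded a question of Marcus about removing the signs. The sums without signs are the ones that arise from random graphs with prescribed degrees. Marcus, Spielman and Srivastava \cite{mss4} used them to obtain bipartite Ramanujan multigraphs of all sizes and degrees. Cohen \cite{coh} turned their proof into an algorithm, and Gribinski and Marcus \cite{gm} treated biregular multigraphs in which one degree divides the other.

For a graph $G$ with adjacency matrix $A$ and degree matrix $D$, let $\lambda_2(G)$ be the second largest eigenvalue of $D^{-1}A$. Cohen and Maor recently proved that every positive degree sequence with even sum and average $d\ge2$ belongs to a multigraph with $\lambda_2\le 2\sqrt{d-1}/d$ (see \cite[Theorem 4.1]{dm}). This is the Ramanujan bound for degree $d$.

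All of these proofs average over whole symmetric groups. The invariance is lost if we discard the permutations that create a multiple edge or a short cycle. The multiple edges were already noted in \cite{mss4}, and they lead to the following problem.

\begin{prob}\label{prob}
Which degree sequences attain the Ramanujan bound with a simple graph, or with a graph of large girth?
\end{prob}

The earlier results that we know concern regular graphs and coverings. The graphs of Lubotzky, Phillips and Sarnak \cite{lps} have logarithmic girth, for special degrees and sizes. The coverings in \cite{mss1,hps} have at least the girth of their base graph. Simple regular Ramanujan graphs of each fixed degree and all large admissible sizes exist by \cite{hmy}, and \cite{oai} constructs them deterministically for even sizes. Paredes \cite{par} obtained logarithmic girth in every degree with an arbitrarily small constant loss in the eigenvalue.

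We give a sufficient condition in Problem \ref{prob} that involves only the number of edges and the average and maximum degrees. We can also forbid a given sparse set of edges.

\begin{thm}\label{main}
For every $\eps\in(0,1)$ there are $c,C>0$ such that the following holds. Prescribe positive integer degrees, with sum $2m$ and maximum $\Delta$, on $n\le(1-\eps)m$ vertices. Let $g\ge3$ be an integer, and let $G_0$ be a graph of maximum degree $\Delta_0\ge0$ on these vertices. Put
\[
\kappa=(\Delta-1)^{g-1}+\Delta\Delta_0,\qquad
E=\frac{C\kappa\log m}{m}-\frac{c}{m^{2/3}},
\]
and assume that $\kappa\log m\le cm$. Call a graph \emph{valid} if it is simple, has the prescribed degrees, has girth at least $g$, and shares no edge with $G_0$.
\begin{enumerate}
\item[(a)] If $d=2m/n$, then there is a valid graph $G$ with
\[
\lambda_2(G)\le\frac{2\sqrt{d-1}}{d}+E.
\]
\item[(b)] If the vertices are divided into two sides, each with degree sum $m$, and the average degrees of the sides are $d_1$ and $d_2$, then there is a valid bipartite graph $G$ with these sides and
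\[
\lambda_2(G)\le\frac{\sqrt{d_1-1}+\sqrt{d_2-1}}{\sqrt{d_1d_2}}+E.
\]
\end{enumerate}
In both cases $G$ can be found deterministically in time polynomial in $m$.
\end{thm}

The term $E$ is negative when $\kappa<(c/C)\,m^{1/3}/\log m$. So for fixed $\eps$, large $m$ and $\Delta_0=0$, the Ramanujan bounds hold with no error for simple graphs whenever $\Delta=o(m^{1/6}/\sqrt{\log m})$. For bounded $\Delta$ they hold with no error and girth $(\frac13-o(1))\log_{\Delta-1}m$. If an additive error $o(1)$ is allowed, these ranges become $\Delta=o(\sqrt{m/\log m})$ and girth $(1-o(1))\log_{\Delta-1}m$. The last expression is the girth in the theorem of Erd\H{o}s and Sachs \cite{es}, which has no spectral condition.

Part (b) bounds the absolute values of all eigenvalues except $\pm1$, since the spectrum is symmetric. Part (a), like the theorem of Cohen and Maor, does not bound the least eigenvalue.

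In Section \ref{minors}, we collect facts about averages of minors. In Section \ref{one}, we bound the cost of forbidding some choices for one edge, and in Section \ref{all} we show that $O(\kappa\log m)$ spare edges pay for all of these costs. In Section \ref{empty}, we show that the Ramanujan bound leaves on the order of $m^{1/3}$ edges to spare. In Section \ref{graphs}, we deduce Theorem \ref{main} from a statement about general constraints.

\section{Averaging minors without sign matrices}\label{minors}

As in \cite{marc}, $[Y]_{S,T}$ denotes the minor of $Y$ with rows $S$ and columns $T$. We write $[Y]_S$ for $[Y]_{S,S}$. For a finite set $R$ with $|R|\ge2$, let $\HH(R)$ be the Euclidean space of real functions on $R$ with sum zero. We use the following known form of discrete unitary invariance \cite{mss4,hps}.

\begin{lem}\label{inv}
Let $Y$ be an operator on $\KK\oplus\HH(R)$, where $\KK$ is a Euclidean space, and let $\Phi$ be a linear combination of minors. The average of $\Phi(P^{-1}YP)$ over the permutations $P$ of $R$ equals the average of $\Phi(U^{-1}YU)$ over the orthogonal transformations $U$ of $\HH(R)$.
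\end{lem}

\begin{proof}
The function $\Phi$ is linear in the operator induced by $Y$ on the exterior algebra $\bigwedge\KK\otimes\bigwedge\HH(R)$. Averaging over a group projects this operator orthogonally onto the commutant of the group. The exterior powers of $\HH(R)$ are absolutely irreducible and pairwise inequivalent representations of the symmetric group (see \cite{hps}). So the two groups have the same commutant.
\end{proof}

Let $Y$ be a symmetric operator on an orthogonal sum $\HH_1\oplus\dots\oplus\HH_q$, and choose an orthonormal basis in each summand. Let $f(x_1,\dots,x_q)$ be a real polynomial of degree at most $\dim\HH_i$ in $x_i$. Define $f[Y]$ by replacing each monomial $x_1^{a_1}\cdots x_q^{a_q}$ with the mean of the principal minors of $Y$ that use $a_i$ basis vectors of $\HH_i$ for every $i$.

Up to binomial coefficients, these means are the coefficients of $\det(I+\sum_i s_i\Pi_iY)$, where $\Pi_i$ is the projection onto $\HH_i$. So they do not depend on the bases. Directly from the definition,
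\begin{equation}\label{shift}
f[I]=f(1,\dots,1),\qquad \frac{d}{dt}f[Y+tI]=\Big(\sum_i\partial_{x_i}f\Big)[Y+tI].
\end{equation}

A polynomial is \emph{stable} if it is nonzero whenever all variables have positive imaginary part. We use the following standard facts \cite{wag}. If $A$ is symmetric and $A_j\succeq0$, then $\det(A+\sum_jt_jA_j)$ is stable or zero. The class of polynomials that are stable or zero is closed under products, real specialization, derivatives in nonnegative directions, and polarization. Polarization replaces the powers of a variable by the normalized elementary symmetric polynomials in several new variables.

Call $f$ \emph{admissible} if it is stable and nonconstant, and its terms of highest total degree have positive coefficients. Then $f[Y+tI]$ has degree $\deg f$ in $t$, and its leading coefficient is a positive number that does not depend on $Y$. Define
\[
\Gamma(f)=\{Y:\ f[Y+tI]>0\text{ for all }t\ge0\}.
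\]
This is an open set.

\begin{lem}\label{cone}
Let $f$ be admissible.
\begin{enumerate}
\item[(a)] The polynomial $f[Y+tI]$ has only real roots. If $Y\in\Gamma(f)$ and $A\succeq0$, then $Y+A\in\Gamma(f)$ and $f[Y+A]\ge f[Y]$.
\item[(b)] Let $\phi_1,\dots,\phi_M$ be the polynomials $f[Y+tI]$ computed from $M$ orthogonal decompositions, any two of which are exchanged by a reflection. Suppose that $\sum_i\phi_i$ is positive on $[0,\infty)$. If $\phi_i(0)>0$, then $\phi_i$ is positive on $[0,\infty)$.
\item[(c)] Let $\tilde f$ be admissible of degree $\deg f-1$, and suppose that $f+s\tilde f$ is stable in $x_1,\dots,x_q,s$. Then for every real $s$,
\[
\Gamma(f+s\tilde f)=\{Y\in\Gamma(\tilde f):\ f[Y]+s\tilde f[Y]>0\}.
\]
If also $f[I]=\tilde f[I]$, $Y\in\Gamma(f)$ and $Y\preceq I$, then $f[Y]\le\tilde f[Y]$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $f[Y]=\sum_Sc_S[Y]_S$. The polynomial $\sum_Sc_S\prod_{i\in S}w_i$ is a polarization of $f$, so it is stable. For $A\succeq0$, multiply it by $\det(Y+tI+sA+\operatorname{diag}(z_i))$, apply $\prod_i(\partial_{z_i}+\partial_{w_i})$, and set all $z_i=w_i=0$. The result is $f[Y+tI+sA]$, which is therefore stable in $t,s$. The same argument shows that in (c) the polynomial $f[Y+tI]+s\tilde f[Y+tI]$ is stable in $t,s$.

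Suppose that a real polynomial $\phi(t)+s\chi(t)$ is stable and $\deg\chi<\deg\phi$. Then $\phi$ has real roots $t_i$, and $\chi/\phi$ has nonpositive imaginary part in the upper half-plane. Thus $\chi/\phi=\sum_ib_i/(t-t_i)$ with all $b_i\ge0$. It follows that $\chi\ge0$ above the roots of $\phi$ when $\phi$ is positive there, and that the roots of $\phi+\chi$ interlace those of $\phi$ from below. If $A$ has rank one, then $f[Y+tI+sA]$ is affine in $s$, so this applies. Adding one rank one matrix at a time gives (a).

For (b), let $P$ be a reflection. Then $PYP-Y=ww^T-w'w'^T$ for some vectors $w,w'$. By the interlacing just proved, the second largest root for $Y$ is at most the largest root for $Y+ww^T=PYP+w'w'^T$, which is at most the largest root for $PYP$. So if $t_0$ is the maximum of the second largest roots of the $\phi_i$, then $\phi_i(t_0)\le0$ for all $i$. This forces $t_0<0$. Hence each $\phi_i$ has at most one root in $[0,\infty)$, counted with multiplicity, and (b) follows.

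In (c), the roots of $\tilde f[Y+tI]$ interlace those of $(f+s\tilde f)[Y+tI]$, which gives the first claim. For the second, if $f[Y]>\tilde f[Y]$, then $Y\in\Gamma(f-\tilde f)$. So $I\in\Gamma(f-\tilde f)$ by (a), which contradicts $f[I]=\tilde f[I]$.
\end{proof}

From now on we write
\[
p=xy,\qquad\tau=\frac{x+y}{2}.
\]
Consider products of factors of the forms $p$, $\tau$, $x$, $y$ and $p-\eta\tau$ with $\eta$ real. A \emph{relaxation} of such a product is a nonconstant product obtained by replacing some factors $p$ with $\tau$, $x$, $y$ or $1$, and possibly decreasing $\eta$.

\begin{cor}\label{relax}
If $Y\preceq I$, $Y\in\Gamma(f)$ and $\tilde f$ is a relaxation of $f$, then $Y\in\Gamma(\tilde f)$ and $\tilde f[Y]\ge f[Y]$.
\end{cor}

\begin{proof}
The polynomials $p+s\tau$, $p+sx$, $p+sy$ and $\tau+s$ are stable in $x,y,s$. Multiply them by the remaining factors, and apply Lemma \ref{cone}(c) to one change at a time.
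\end{proof}

\section{Adding one allowed edge}\label{one}

Let $L$ and $R$ be disjoint sets of size $M=N+1$. They will be the unmatched half-edges on the two sides of a graph. Let $\HH=\HH(L)\oplus\HH(R)$, with the variables $x$ and $y$ assigned to the two summands. For $0\le k\le N$ and a symmetric operator $Y$ on $\HH$, put
\[
f_k=p^{N-k}\tau^k,\qquad F_k=f_k[Y].
\]
If $Y\preceq I$ and $Y\in\Gamma(f_k)$, then $F_k,\dots,F_N$ are positive, and we put $r_l=F_l/F_{l+1}$ for $k\le l<N$. By Lemma \ref{cone}(c), $Y\in\Gamma(f_l-\eta f_{l+1})$ exactly when $\eta<r_l$. So Corollary \ref{relax} gives
\begin{equation}\label{mono}
0<r_k\le r_{k+1}\le\dots\le r_{N-1}\le1.
\end{equation}

For $h\in L$, let $v_h\in\HH(L)$ be the unit vector in the direction of $M\mathbf 1_h-\mathbf 1_L$. Define $v_{h'}\in\HH(R)$ in the same way for $h'\in R$. Given a pair $hh'$, put
\[
u=\frac{v_h+v_{h'}}{\sqrt2},\qquad e=\frac{v_h-v_{h'}}{\sqrt2},\qquad \HH'=\HH(L-h)\oplus\HH(R-h').
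\]
Extending functions by zero, we have $\HH=\HH'\oplus\RR u\oplus\RR e$. If $Y_{uu}=u^TYu$ is nonzero, let $Y/u$ be the Schur complement of $Y_{uu}$ in the compression of $Y$ to $\HH'\oplus\RR u$. This is an operator on $\HH'$. If $Y_{uu}>0$, then $Y/u\preceq Y|_{\HH'}$, where the bar denotes compression.

The next lemma is the main step of the paper.

\begin{lem}\label{step}
Let $1\le k\le N-3$ and $\eta\ge0$. Suppose that $Y\preceq I$ and $Y\in\Gamma(f_k-\eta f_{k+1})$. Forbid a set of pairs in $L\times R$ such that each point lies in at most $\kappa$ of them. If
\begin{equation}\label{cond}
F_k-\eta F_{k+1}>\frac{8\kappa}{M}\Big(F_{k+2}-\frac{k\eta}{k+2}F_{k+3}\Big),
\end{equation}
then some pair $hh'$ that is not forbidden satisfies $Y_{uu}>0$ and $Y/u\in\Gamma(f')$, where $f'=(f_k-\eta f_{k+1})/\tau$.
\end{lem}

Note that $f'$ is the polynomial $f_{k-1}-\eta f_k$ of the smaller space $\HH'$.

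\begin{proof}
Let $K=N-k$, so that $f'=p^{K-1}\tau^{k-1}(p-\eta\tau)$. For a pair $hh'$, assign $x,y$ to the summands of $\HH'$, a variable $z$ to $\RR u$, and an unused variable to $\RR e$. Put $\phi_{hh'}(t)=(zf')[Y+tI]$. Schur's determinant formula gives $(zf')[Y]=Y_{uu}\,f'[Y/u]$ when $Y_{uu}\neq0$, and the same holds for any other polynomial in place of $f'$.

Call the pair \emph{good} if $\phi_{hh'}$ is positive on $[0,\infty)$. For a good pair with $Y_{uu}\ne0$, adding a multiple of the projection onto $\HH'$ to $Y$ shows that $Y_{uu}\,f'[Y/u+tI]>0$ for all $t\ge0$. Hence $Y_{uu}>0$ and $Y/u\in\Gamma(f')$. The case $Y_{uu}=0$ cannot occur, since $\Gamma(zf')$ is open and we could decrease $Y_{uu}$ slightly. So it suffices to find a good pair that is not forbidden.

We first bound the values of the good pairs by a quadratic form in $e$. Put
\[
\tilde\eta=\frac{k\eta}{k+2},\qquad\tilde f=f_{k+1}-\tilde\eta f_{k+2}.
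\]
Then $Y\in\Gamma(\tilde f)$ by Corollary \ref{relax}. Define a symmetric operator $T$ by $w^TTw=\frac{d}{ds}\tilde f[Y+sww^T]$. It does not depend on the pair, and $T\succeq0$ by Lemma \ref{cone}(a). We claim that
\begin{equation}\label{quad}
\phi_{hh'}(0)\le4\,e^TTe\quad\text{for every good pair.}
\end{equation}

Choose bases of $\HH(L)$ and $\HH(R)$ that contain $v_h$ and $v_{h'}$, and let $S$ be a set of basis vectors in $\HH'$. In the direction $ee^T$, the minor $[Y]_S$ has derivative $0$. The minors $[Y]_{S+v_h}$ and $[Y]_{S+v_{h'}}$ both have derivative $\frac12[Y]_S$, and $[Y]_{S+v_h+v_{h'}}$ has derivative $[Y]_{S+u}$. Since $\binom{N-1}{a-1}/\binom Na=a/N$ and $\binom{N-1}{a}/\binom Na=(N-a)/N$, we get
\begin{equation}\label{BD}
e^TTe=(\mathcal B\tilde f)[Y|_{\HH'}]+Y_{uu}\,(\mathcal D\tilde f)[Y/u],
\end{equation}
where
\[
\mathcal B=\frac{\partial_x(N-y\partial_y)+\partial_y(N-x\partial_x)}{2N^2},\qquad
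\mathcal D=\frac{\partial_x\partial_y}{N^2}.
\]
Direct differentiation gives
\begin{align}
(\partial_x+\partial_y)f_l&=2(N-l)p^{N-l-1}\tau^{l+1}+l\,p^{N-l}\tau^{l-1},\label{first}\\
4N^2\,\mathcal Df_l&=4N(N-l)p^{N-l-1}\tau^{l}+l(l-1)p^{N-l}\tau^{l-2},\notag\\
4N^2\,\mathcal Bf_l&=l(2N-l+1)p^{N-l}\tau^{l-1}.\notag
\end{align}
By the choice of $\tilde\eta$, there are $\eta_1,\eta_2\le\eta$ such that
\begin{align*}
4N^2\,\mathcal B\tilde f&=(k+1)(2N-k)\,p^{K-2}\tau^k(p-\eta_1\tau),\\
4N^2\,\mathcal D\tilde f&=4N(K-1)\,p^{K-3}\tau^{k+1}(p-\eta_2\tau)+k(k+1)\,p^{K-2}\tau^{k-1}(p-\eta\tau).
\end{align*}
The three products on the right are relaxations of $f'$. For a good pair we have $Y/u\preceq Y|_{\HH'}\preceq I$, so both of these operators lie in $\Gamma(f')$. By Corollary \ref{relax}, the first term of \eqref{BD} is positive, and the second is at least
\[
\frac{4N(K-1)+k(k+1)}{4N^2}\,Y_{uu}\,f'[Y/u].
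\]
The numerator is at least $2NK+(N-K)^2\ge N^2$, which proves \eqref{quad}.

Next we bound the trace of $T$. Let $b=p^{K-3}\tau^k(p-\frac{k\eta}{k+1}\tau)$. By \eqref{shift} and \eqref{first},
\[
\tr T=2(K-1)F_{k+2}-2(K-2)\tilde\eta F_{k+3}+(k+1)(pb)[Y].
\]
The polynomials $x^2b$ and $y^2b$ are relaxations of $f_k-\eta f_{k+1}$, so they are positive at $Y$. Since $4\tau^2=x^2+y^2+2p$, we have
\[
(k+1)(pb)[Y]\le2(k+1)(\tau^2b)[Y]=2(k+1)F_{k+2}-2(k+2)\tilde\eta F_{k+3}.
\]
Thus $\tr T\le2N(F_{k+2}-\tilde\eta F_{k+3})$.

Now $ee^T\preceq v_hv_h^T+v_{h'}v_{h'}^T$, and the sum of $v_hv_h^T$ over all $h\in L\cup R$ is $(M/N)I$. Together with \eqref{cond}, this gives
\begin{equation}\label{loss}
\frac1{M^2}\sum_{hh'\text{ forbidden}}4\,e^TTe\le\frac{4\kappa}{MN}\tr T<F_k-\eta F_{k+1}.
\end{equation}

It remains to choose the pair. Let $\phi_h$ be the average of $\phi_{hh'}$ over $h'\in R$. By Lemma \ref{inv}, we may average over the orthogonal group of $\HH(R)$ instead. Averaging over the sign of $v_{h'}$ turns $[Y]_{S+u}$ into $\frac12([Y]_{S+v_h}+[Y]_{S+v_{h'}})$. It follows that
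\[
\phi_h(t)=\Big(\frac{z+y}{2}f'\Big)[Y+tI],
\]
where $x,y,z$ are now assigned to $\HH(L-h)$, $\HH(R)$ and $\RR v_h$. By Lemma \ref{inv} again, the average of $\phi_h$ over $h\in L$ is $(\tau f')[Y+tI]$. This polynomial is positive on $[0,\infty)$, and its value at $0$ is $F_k-\eta F_{k+1}$. So by \eqref{loss}, some $h$ satisfies
\begin{equation}\label{pick}
\sum_{h'\in R}\phi_{hh'}(0)>\sum_{h':\ hh'\text{ forbidden}}4\,e^TTe\ge0.
\end{equation}

Transpositions act on $\HH$ as reflections. So Lemma \ref{cone}(b) shows that $\phi_h$ is positive on $[0,\infty)$ for this $h$. A second application shows that $hh'$ is good whenever $\phi_{hh'}(0)>0$. By \eqref{quad} and $T\succeq0$, we then have $\phi_{hh'}(0)\le4\,e^TTe$ for every $h'$. Hence \eqref{pick} gives a pair $hh'$ that is not forbidden and has $\phi_{hh'}(0)>0$. This pair is good.
\end{proof}

\section{Adding all of the edges}\label{all}

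Now let $|L|=|R|=m$, and let $\kappa$ be a positive integer. Let $\CC$ be a family of partial matchings between $L$ and $R$ that contains the empty matching. We call $\CC$ \emph{$\kappa$-flexible} if every $\mu\in\CC$ has the following two properties.
\begin{enumerate}
\item[(F1)] Each unmatched point lies in at most $\kappa$ pairs $hh'\in L\times R$ of unmatched points such that $\mu+hh'\notin\CC$.
\item[(F2)] If $h\in L$ and $h'\in R$ are unmatched, then all but at most $\kappa$ of the pairs $jj'\in\mu$ satisfy $\mu-jj'+hj'+jh'\in\CC$.
\end{enumerate}

For a perfect matching $\mu$, let $\OO(\mu)$ be the space of functions in $\HH$ that take equal values on the two points of each pair. If $hh'\in\mu$, then $\OO(\mu)=\RR u\oplus\OO(\mu-hh')$. So $Y$ is positive definite on $\OO(\mu)$ if $Y_{uu}>0$ and $Y/u$ is positive definite on $\OO(\mu-hh')$. Let $H_k=\sum_{i=1}^k1/i$.

\begin{lem}\label{run}
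Let $\CC$ be $\kappa$-flexible, let $0<\theta<1/2$, and let $K_0$ be an integer with $256\kappa H_m/\theta^3\le K_0\le m-1$. Suppose that $Y\preceq I$ and $Y\in\Gamma(f_k-2\theta f_{k+1})$ for $k=m-1-K_0$. Then $\CC$ contains a perfect matching $\mu$ such that $Y$ is positive definite on $\OO(\mu)$.
\end{lem}

\begin{proof}
We build a matching in $\CC$ one pair at a time. At each stage there are $M$ unmatched points on each side, an integer $k$, and an operator $Y\preceq I$ on the space of the unmatched points with $Y\in\Gamma(f_k)$. Put
\[
K=M-1-k,\qquad \omega=\frac{128\kappa}{\theta^2K_0}\le\frac{\theta}{2H_m},\qquad W=r_k-\omega(H_k+H_M).
\]
Initially $K=K_0$ and $W\ge\theta$. While $k\ge1$, we make one of the two moves below. The first lowers $K$ by $2$ and raises $W$ by at least $8/K_0$. The second preserves $K$ and does not lower $W$. Since $W\le1$ by \eqref{mono}, the first move occurs fewer than $K_0/8$ times. So at every stage $K>3K_0/4$ and $r_k\ge\theta$.

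If $r_{k+2}-r_k\ge8/K_0+1/k$, then we replace $k$ by $k+2$. This raises $W$ by at least $8/K_0+1/k-2\omega/k\ge8/K_0$.

Otherwise, put $\delta=\omega(1/k+1/M)$ and $\eta=r_k-\delta$. Then $0<\eta<1$, because $W\ge\theta$. Dividing \eqref{cond} by $F_{k+3}$ turns it into
\[
\delta\,r_{k+1}r_{k+2}>\frac{8\kappa}{M}\Big(r_{k+2}-\eta+\frac{2\eta}{k+2}\Big).
\]
The left side is at least $\theta^2\delta$. Since $8\kappa/M\le\theta^2\omega/12$, the right side is at most
\[
\frac{8\kappa}{M}\Big(\delta+\frac8{K_0}+\frac3k\Big)\le\frac{\theta^2\delta}{12}+\frac{\theta^2\omega}{2M}+\frac{\theta^2\omega}{4k}<\theta^2\delta.
\]
So Lemma \ref{step} applies, with the pairs in (F1) forbidden. We add the pair that it provides, replace $Y$ by $Y/u$, and lower $k$ and $M$ by $1$. The new value of $r_k$ is greater than $\eta$, so $W$ does not decrease.

The process ends with $k=0$. Since $f_0[Y]=\det Y$, the final operator is positive definite. So the original operator is positive definite on $\OO(\mu)$ for every perfect matching $\mu$ that contains the pairs chosen so far.

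More than $3K_0/4\ge2\kappa+1$ points remain on each side. By (F1), we can add pairs until only $\kappa$ remain, and this creates more than $\kappa$ late pairs. We match the last points by (F2), always removing a late pair and counting the two new pairs as late. The result is a perfect matching in $\CC$ that contains all of the early pairs.
\end{proof}

\section{A bound for the empty graph}\label{empty}

We now verify the hypothesis of Lemma \ref{run} for the operator that measures $\lambda_2$. For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, put
\[
\rho(\alpha,\beta)=\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}=\sin\big(\arcsin\sqrt\alpha+\arcsin\sqrt\beta\big).
\]
This function is increasing in each variable, and
\begin{equation}\label{gap}
1-\rho(\alpha,\beta)^2=\big(\sqrt{(1-\alpha)(1-\beta)}-\sqrt{\alpha\beta}\big)^2\ge(1-\alpha-\beta)^2.
\end{equation}

Let $|L|=|R|=m=N+1$. Let $\VV_L\subseteq\HH(L)$ and $\VV_R\subseteq\HH(R)$ be subspaces of dimensions $a,b\ge1$. Let $\Pi$ be the projection onto $\VV=\VV_L\oplus\VV_R$, and define
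\[
Y_\lambda=I-\frac{2}{1+\lambda}\Pi.
\]

\begin{lem}\label{start}
Let $\eps\in(0,1)$, and let $m$ be sufficiently large in terms of $\eps$. Suppose that $a+b\le(1-\eps)m$, that $K_0$ is an integer with $1\le K_0\le\eps m/5$, and that
\[
\rho\Big(\frac am,\frac bm\Big)-\frac{\eps^4}{4m^{2/3}}+\frac{5K_0}{\eps m}\le\lambda<1.
\]
Then $\lambda>0$ and $Y_\lambda\in\Gamma(f_k-\frac\eps5f_{k+1})$ for $k=N-K_0$.
\end{lem}

\begin{proof}
Write $\nu=a+b$ and $\rho=\rho(a/m,b/m)$. Take independent Haar random orthonormal bases $w_i$ of $\HH(L)$ and $w_i'$ of $\HH(R)$, and put $e_i=(w_i-w_i')/\sqrt2$. Averaging first over the signs of the $w_i'$ shows that $f_k[Y]$ is the expected determinant of the compression of $Y$ to the orthogonal complement of $e_1,\dots,e_k$. By the identity $\det(I-AB)=\det(I-BA)$,
\begin{equation}\label{q}
f_k[Y_\lambda]=(1-\gamma)^{-\nu}q_k(\gamma),\qquad
q_k(\gamma)=\EE\det\Big(\Big(\sum_{i\le k}e_ie_i^T-\gamma I\Big)\Big|_{\VV}\Big),
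\end{equation}
where $\gamma=(1-\lambda)/2$. We first study $q_N$, and then remove $K_0$ of the vectors $e_i$.

We have $2\sum_{i\le N}e_ie_i^T=\left(\begin{smallmatrix}I&-U\\-U^T&I\end{smallmatrix}\right)$ with $U$ Haar orthogonal. Each $l\times l$ minor of $U$ has mean square $1/\binom Nl$. So $q_N(\gamma)=2^{-\nu}J(\lambda)$, where
\[
J(\lambda)=\sum_l(-1)^l\frac{\binom al\binom bl}{\binom Nl}\lambda^{\nu-2l}.
\]
The roots of $J$ are real by Lemma \ref{cone}(a), applied to $f_N[tI-\Pi]$. They lie in $(-1,1)$, since $q_N(\gamma)>0$ for $\gamma<0$ and $J(1)=\binom{N-a}{b}/\binom Nb>0$ by the Chu--Vandermonde identity.

For $\lambda$ above the roots, define the following sums over the positive roots $\sigma$:
\[
s(\lambda)=\sum_\sigma\frac{\sigma^2}{\lambda^2-\sigma^2},\qquad
S(\lambda)=-\frac\lambda2s'(\lambda)=\sum_\sigma\frac{\lambda^2\sigma^2}{(\lambda^2-\sigma^2)^2}\ge s(\lambda).
\]
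Then $\lambda J'/J=\nu+2s$. The operator $\Theta=(\nu-\lambda\partial_\lambda)/2$ multiplies the $l$th term of $J$ by $l$. Comparing consecutive coefficients gives $\lambda^2\Theta(m-\Theta)J=-(a-\Theta)(b-\Theta)J$. Since $\Theta J=-sJ$ and $\Theta^2J=(s^2-S)J$, this says that
\begin{equation}\label{ric}
(1-\lambda^2)s^2-(m\lambda^2-\nu)s+ab=(1-\lambda^2)S.
\end{equation}

The function $s$ tends to infinity at the largest root and is finite at $1$. So there is a point $\xi$ between the largest root and $1$ where $s(\xi)=(m\xi^2-\nu)/(2(1-\xi^2))$. In particular $\nu<m\xi^2$. At this point \eqref{ric} becomes
\[
4(1-\xi^2)^2S(\xi)=m^2(\rho^2-\xi^2)(\xi^2-\rho_-^2),
\]
where $m\rho_-=\sqrt{a(m-b)}-\sqrt{b(m-a)}$. Since $S>0$, we have $\xi<\rho$, and then $1-\xi^2\ge\eps^2$ by \eqref{gap}. Summing over all roots $\sigma$ of $J$, we get
\begin{equation}\label{second}
\sum_\sigma\frac1{(\xi-\sigma)^2}=\frac{\nu+2s(\xi)+4S(\xi)}{\xi^2}\le m+\frac{3m^2(\rho-\xi)}{\eps^4}.
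\end{equation}
The choice of $\xi$ also gives
\[
(1-\xi)\frac{J'(\xi)}{J(\xi)}=\frac{\xi(m-\nu)}{1+\xi}\le\frac{m-\nu}{2}.
\]

Let $\zeta=\eps^4m^{-2/3}/4$. We claim that some $\lambda_0\le\rho-\zeta$ lies above the roots of $J$ and satisfies
\begin{equation}\label{barrier}
(1-\lambda_0)\frac{J'(\lambda_0)}{J(\lambda_0)}\le\frac35(m-\nu).
\end{equation}
If $\rho-\xi\ge\zeta$, take $\lambda_0=\xi$. Otherwise the sum in \eqref{second} is at most $2m^{4/3}$, so every root is at distance at least $2\zeta$ from $\xi$. Take $\lambda_0=\xi-\zeta$. In passing from $\xi$ to $\lambda_0$, the function $J'/J$ increases by at most $2\zeta\cdot2m^{4/3}\le m^{2/3}$. Since $1-\xi\ge\eps^2/2$ and $m-\nu\ge\eps m$, we obtain \eqref{barrier} for large $m$.

Now we remove vectors. By the Cauchy--Binet formula and the symmetry among the $e_i$, we have $q_k(\gamma)=\sum_l\binom klc_l(-\gamma)^{\nu-l}$, where the $c_l$ do not depend on $k$. Therefore $(\gamma^{k-\nu}q_k)'=k\gamma^{k-1-\nu}q_{k-1}$. By Rolle's theorem, $q_k$ has $\nu$ positive roots for $\nu\le k\le N$. The function $\psi_k=-\gamma q_k'/q_k$ is increasing and convex between $0$ and the least root, and
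\begin{equation}\label{rec}
\frac{q_{k-1}}{q_k}=\frac{k-\nu-\psi_k}{k},\qquad
\psi_{k-1}=\psi_k+\frac{\gamma\psi_k'}{k-\nu-\psi_k}.
\end{equation}

Put $B=(m-\nu)/5$, $\gamma_N=(1-\lambda_0)/2$ and $\gamma_{k-1}=\gamma_k/(1+1/B)$. We show by downward induction, for $N-K_0\le k\le N$, that $\gamma_k$ lies below the roots of $q_k$ and $\psi_k(\gamma_k)\le3B$. For $k=N$ this is \eqref{barrier}. Suppose that it holds for some $k>N-K_0$. Since $K_0\le B$, we have
\begin{equation}\label{B}
k-\nu-\psi_k\ge B\quad\text{on }[0,\gamma_k].
\end{equation}
So $q_{k-1}$ is positive on this interval. By \eqref{rec} and convexity,
\[
\psi_{k-1}(\gamma_{k-1})\le\psi_k(\gamma_{k-1})+\frac{\gamma_{k-1}}{B}\psi_k'(\gamma_{k-1})\le\psi_k(\gamma_k),
\]
which completes the induction.

Finally, the given $\lambda$ is at least $\lambda_0+K_0/B>0$. Since $\gamma_N\le1/2$, it follows that $0<\gamma\le\gamma_N(1-K_0/B)\le\gamma_{N-K_0}$. For $t\ge0$, the operator $Y_\lambda+tI$ is a positive multiple of some $Y_{\lambda'}$ with $\lambda'\ge\lambda$, so $Y_\lambda\in\Gamma(f_N)$. By \eqref{q}, \eqref{rec} and \eqref{B}, we have $f_{k-1}[Y_\lambda]/f_k[Y_\lambda]\ge B/k>\eps/5$ for $N-K_0<k\le N$. Repeated use of Lemma \ref{cone}(c) gives the result.
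\end{proof}

\section{Graphs with prescribed degrees}\label{graphs}

Suppose that $L$ and $R$ have size $m$, and are partitioned into $n_1$ and $n_2$ nonempty classes. We call the classes vertices and the points half-edges. A perfect matching $\mu$ defines a bipartite multigraph $G_\mu$ whose degrees are the sizes of the classes.

\begin{thm}\label{general}
For every $\eps\in(0,1)$ there are $c,C>0$ such that the following holds. Suppose that $n_1,n_2\ge2$, that $n_1+n_2-2\le(1-\eps)m$, and that $\CC$ is $\kappa$-flexible with $\kappa\log m\le cm$. Then $\CC$ contains a perfect matching $\mu$ with
\[
\lambda_2(G_\mu)\le\rho\Big(\frac{n_1-1}{m},\frac{n_2-1}{m}\Big)+\frac{C\kappa\log m}{m}-\frac{c}{m^{2/3}}.
\]
It can be found deterministically with polynomially many bit operations and tests of membership in $\CC$.
\end{thm}

\begin{proof}
We may assume that $\eps$ is rational. Let $\VV_L$ and $\VV_R$ consist of the functions with sum zero that are constant on each vertex, so $a=n_1-1$ and $b=n_2-1$. Put $\theta=\eps/10$ and $K_0=\lceil256\kappa H_m/\theta^3\rceil$. Let $\lambda$ be the least multiple of $1/m$ that satisfies the lower bound in Lemma \ref{start}. If $c$ is small enough, then $m$ is large, $K_0\le\eps m/5$, and $\lambda<1$ by \eqref{gap}. Lemmas \ref{start} and \ref{run} give a perfect matching $\mu\in\CC$ such that $Y_\lambda$ is positive definite on $\OO(\mu)$.

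Use $\mu$ to identify both $L$ and $R$ with the edge set of $G_\mu$, and let $\Pi_L,\Pi_R$ be the projections onto $\VV_L,\VV_R$. Positivity on $\OO(\mu)$ says that $\|\Pi_L+\Pi_R\|<1+\lambda$. This norm equals $1+\sigma$, where $\sigma$ is the largest inner product of unit vectors in $\VV_L$ and $\VV_R$. The normalized biadjacency matrix of $G_\mu$ is the matrix of inner products between the normalized indicator functions of the vertices on the two sides. So $\sigma$ is its second singular value, and $\lambda_2(G_\mu)=\sigma<\lambda$.

For the algorithm, we follow the proof of Lemma \ref{run}. We compute $f[Y+tI]$ by interpolating the determinant in Section \ref{minors}, using rational bases of the summands. Since its roots are real, $Y\in\Gamma(f)$ exactly when all of its coefficients are positive. So we can start from the least positive multiple $\lambda$ of $1/m$ for which the hypothesis of Lemma \ref{run} holds, and we can find the pair in Lemma \ref{step} by trying all pairs. There are $O(m)$ moves. Each current operator is a single Schur complement of a compression of $Y_\lambda$, taken with respect to the vectors $u$ chosen so far. These are multiples of integer vectors with entries of size at most $m$, so all numbers have polynomially many bits.
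\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The average degree exceeds $2$, so $\Delta\ge3$. Also $\Delta\le\kappa<m$ when $c$ is small. In (b), let $L$ and $R$ be the half-edges of the two sides. In (a), list the half-edges one vertex at a time, and let $L$ be the first $m$ and $R$ the last $m$. This splits at most one vertex into two classes. In both cases $n_1,n_2\ge2$ and $n_1+n_2\le n+1$.

A partial matching defines a multigraph on the original $n$ vertices. Let $\CC$ consist of the matchings for which this graph is simple, has girth at least $g$, and shares no edge with $G_0$. We claim that $\CC$ is $10\kappa$-flexible.

Fix $\mu\in\CC$. Call two half-edges \emph{close} if their vertices are adjacent in $G_0$ or have distance at most $g-2$ in the graph of $\mu$. A ball of radius $g-2$ has at most $3(\Delta-1)^{g-2}$ vertices. So at most $5(\Delta-1)^{g-1}+\Delta\Delta_0\le5\kappa$ half-edges are close to a given one. We can add any pair of unmatched half-edges that are not close, which gives (F1).

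For (F2), all but at most $10\kappa$ pairs $jj'\in\mu$ have neither point close to $h$ or $h'$. Replace such a pair by $hj'$ and $jh'$. The new edges are not in $G_0$, and a cycle through exactly one of them has length at least $g$. A cycle through both contains a path of old edges from the vertex of $j$ to the vertex of $j'$ or of $h$. In the first case the path has length at least $g-1$, because it formed a cycle with the removed edge. In the second case it has length at least $g-1$, because $j$ and $h$ are not close. This proves the claim.

Now apply Theorem \ref{general} and adjust the constants. Part (b) follows because $\rho$ is increasing and
\[
\rho\Big(\frac1{d_1},\frac1{d_2}\Big)=\frac{\sqrt{d_1-1}+\sqrt{d_2-1}}{\sqrt{d_1d_2}}.
\]
In (a), the graph $G$ is obtained from $G_\mu$ by merging the two parts of the split vertex, if there is one. A function on $G$ pulls back to a function on $G_\mu$ with the same degree-weighted mean and the same Rayleigh quotient. So $\lambda_2(G)\le\lambda_2(G_\mu)$. The Cauchy--Schwarz inequality gives $\rho(\alpha,\beta)\le\sqrt{(\alpha+\beta)(2-\alpha-\beta)}$, and this is at most $2\sqrt{d-1}/d$ when $\alpha+\beta\le n/m=2/d$.
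\end{proof}

The exponent $1/3$ comes from the margin $m^{-2/3}$ in Lemma \ref{start}. Our proof charges for every forbidden pair, although one would expect that avoiding short cycles tends to help. This suggests the following question.

\begin{que}
Does Theorem \ref{main} hold with $E=0$ whenever $\kappa\le cm$?
\end{que}

For $g=3$ this range would be the largest possible up to the constant, since there are degree sequences with $\Delta^2=2m$ that belong to no simple graph.

\section{Acknowledgments}

Several tools above come from earlier work. Lemma \ref{inv} is the quadrature principle of \cite{mss4}, with the proof by exterior powers from \cite{hps}. Lemma \ref{cone}(b) is the swap argument of \cite{mss4}. Linear combinations of principal minors and their stability are studied in \cite{bkss}. The induction in Lemma \ref{start} is a barrier argument in the manner of \cite{bss}, and bounding extreme roots through a differential equation is a classical method (see \cite{kra}). The final switchings follow the idea of \cite{es}.

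\end{document}
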